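# THE LEAST POSSIBLE ERROR OF INTERPOLATING ORTHOGONAL SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonzero regression function $f\in L^2[a,b]$ is observed at $n$ independent random points with a density $\varrho$, in noise of variance $\sigma^2>0$. It is estimated by minimum-norm least squares from the first $N(n)+1$ functions of a complete orthonormal system that is nondegenerate, for example analytic. For $N(n)+1\ge n$ we prove that the asymptotic squared $L^2$-error is at least
$$\frac{2\sigma\|f\|_2^2}{\sigma+\sqrt{\sigma^2+\|f\|_\infty^2}},$$
even if events of vanishing probability are discarded. If the system approximates continuous functions uniformly, the bound rises to the Huber loss $\int(f^2-(|f|-\sigma)_+^2)$. For $\varrho>0$ a.e. we construct systems, depending on $f$, $\varrho$ and $\sigma$, which show that both bounds are exact for every $f$. We deduce that $N(n)/n\to0$ is necessary for $L^2$-consistency in probability whenever $f$ is bounded or each basis function is bounded. For unbounded $f$ and $\varrho>0$ a.e. we give a system in which it is not necessary.

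*Mathematics Subject Classification*: 62G08, 62J05, 42C05.

*Key words and phrases*: orthonormal system, minimum-norm least squares, interpolation, benign overfitting, Huber loss.

## 1. Introduction

We observe $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$, where $f\in L^2[a,b]$ and $f\ne0$. The points $x_i$ are independent with a common law $d\mu=\varrho\,dx$. The errors $\eta_i$ are i.i.d., independent of the points, and have mean zero and variance $\sigma^2\in(0,\infty)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[a,b]$. Boundedness of a function means essential boundedness.

Call a complete orthonormal system $e_0,e_1,\dots$ *nondegenerate* if every nontrivial finite linear combination of its elements is nonzero a.e. Systems analytic in $(a,b)$ have this property, and *all systems below are assumed to have it*. The matrix $X=(e_k(x_i))_{i\le n,\,k\le N}$ then has full rank almost surely. Given deterministic integers $N=N(n)$, put
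$$\widehat f_N=\sum_{k=0}^N\widehat c_ke_k,\qquad \widehat c=X^+y,\qquad L_n=\|f-\widehat f_{N(n)}\|^2,$$
where $X^+$ is the Moore–Penrose inverse. For $N+1\le n$ this is the ordinary least squares estimator. For $N+1\ge n$ it is the interpolant of least $L^2$-norm in $V_N=\operatorname{span}\{e_0,\dots,e_N\}$.

For $0<c\le\varrho\le D$ and $N\to\infty$, Popiński [12] proved that $L_n\to0$ in probability if $N^2/n\to0$ in the trigonometric system, or if $N^4/n\to0$ in the Legendre system. These growth conditions have since been relaxed (see [2], [3]). In the opposite direction, Theorem 4.1 of [12] shows that for any analytic system and any bounded density, $EL_n\to0$ forces $N/n\to0$.

That theorem concerns only the range $N+1\le n$. It is now known that minimum-norm interpolation with suitably weighted features can be consistent [1], [6]. We therefore ask whether some *orthonormal* system escapes the condition $N/n\to0$ by taking $N$ larger than $n$, and how small the error can be made in that range.

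The mean of $L_n$ is too crude for this question. For an analytic system and $N+1\ge n\ge2$, interpolating the noise at two nearby interior points costs at least a multiple of $|x_1-x_2|^{-2}$, so $EL_n=\infty$. We use instead
$$R=\inf\Big\{\liminf_{n\to\infty}E(L_n\mathbf 1_{\Omega_n}):\ P(\Omega_n)\to1\Big\}.$$
Then $R\le\liminf EL_n$, and $R=r$ whenever $L_n\to r$ in probability. Define
$$H(f)=\int_a^b\big(f^2-(|f|-\sigma)_+^2\big),\qquad H_*(f)=\frac{2\sigma\|f\|^2}{\sigma+\sqrt{\sigma^2+\|f\|_\infty^2}},$$
with $H_*(f)=0$ for unbounded $f$. The integrand of $H$ is Huber's loss. It equals $f^2$ where $|f|\le\sigma$, and $2\sigma|f|-\sigma^2$ elsewhere.

In Section 2 we prove that $R\ge H_*(f)$ for every system, every density and all $N(n)\ge n-1$. For systems that approximate continuous functions uniformly, such as the trigonometric and Legendre systems, we prove $R\ge H(f)$. Section 3 shows that, for bounded $f$ in the first case and all $f$ in the second, these constants are exact when $\varrho>0$ a.e. Section 4 extends the necessary condition of [12] to all $N$, all densities and consistency in probability, provided that $f$ or the basis functions are bounded. It also shows, for $\varrho>0$ a.e., that this extension fails for every unbounded $f$ in a suitable system.

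The closest distribution-free results bound the error due to noise. Holzmüller [8], building on Mourtada [10], proved $EL_n\ge\sigma^2n/(p+1-n)$ for $p\ge n$ features, with the error measured in the design norm. Ghosh and Belkin [5] obtained bounds of order $\sigma^2n/p$ for approximate interpolation. Both bounds vanish as $p/n\to\infty$.

The loss of signal in that regime was described by Muthukumar et al. [11] for particular feature families. For isotropic features with independent coordinates and $p/n\to\gamma>1$, Hastie et al. [7] found the limiting risk $\|f\|^2(1-1/\gamma)+\sigma^2/(\gamma-1)$. Its infimum over $\gamma$ is Huber's loss of the number $\|f\|$. For arbitrary features, counting dimensions shows only that *most* directions in $V_N$ are lost, which says nothing about a fixed $f$. Our bounds hold for each $f$, even in a system designed for it. They rest on Lemma 2.1, which we believe to be new.

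Several ingredients are borrowed. Removing two observations by a Schur complement is standard in random matrix theory, and determinantal reweighting of the design appears, in a different form, in [4]. The examples use the known principle that many weak features act like a ridge penalty [1], [6], together with a second-moment estimate for Gram matrices of the kind found in [9].

## 2. Lower bounds for the $L^2$-norm error of interpolation

Everything in this section also holds when $n$ runs through a subsequence. Write $\widehat f_N=\sum_iy_i\ell_i$, where the functions $\ell_i\in V_N$ depend only on the design, and put
$$I_nh=\sum_{i=1}^nh(x_i)\ell_i,\qquad T_n=\sum_{i=1}^n\|\ell_i\|^2 .$$
Averaging over the errors gives
$$E_\eta L_n=\|f-I_nf\|^2+\sigma^2T_n.\tag{1}$$

Suppose that $N+1\ge n$. Let $\varphi_x=\sum_{k\le N}e_k(x)e_k$ and $K_n=(\langle\varphi_{x_i},\varphi_{x_j}\rangle)_{i,j\le n}$. Let $P_n$ be the orthogonal projection of $L^2$ onto the span of $\varphi_{x_1},\dots,\varphi_{x_n}$. Then $\ell_i=\sum_j(K_n^{-1})_{ij}\varphi_{x_j}$, so
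$$\langle\ell_i,\ell_j\rangle=(K_n^{-1})_{ij},\qquad I_ng=P_ng\quad(g\in V_N).$$
For $j<n$, the symbols $K_j,P_j,I_j,T_j$ refer to the first $j$ points and the same space $V_N$. The minimum-norm property gives $T_{j-1}\le T_j$.

For $\lambda>0$ put $W_0=1$ and $W_j=\det K_j/\det(K_j+\lambda\,\mathrm{Id})$. Since $1/W_j=\det(\mathrm{Id}+\lambda K_j^{-1})$,
$$e^{-\lambda T_j}\le W_j\le(1+\lambda T_j)^{-1}.\tag{2}$$

The first lemma says that, on average, a fixed function is no more expensive to interpolate than noise of the same amplitude. The term $E\|Z\|^2$ is needed for the exact constants.

**Lemma 2.1.** *Let $N+1\ge n\ge2$ and $|h|\le M$. There is a random element $Z$ of $V_N$, depending only on $x_1,\dots,x_{n-2}$, such that $P_{n-2}Z=0$ and*
$$EZ=E(W_{n-1}I_{n-1}h),\qquad E(W_n\|I_nh\|^2)+E\|Z\|^2\le M^2E(W_nT_n).$$

*Proof.* Condition on $x_1,\dots,x_{n-2}$. Put $Q=\mathrm{Id}-P_{n-2}$, $\kappa(x)=(\varphi_{x_i}(x))_{i\le n-2}$ and
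$$S_\lambda(x,x')=\langle\varphi_x,\varphi_{x'}\rangle-\kappa(x)^T(K_{n-2}+\lambda\,\mathrm{Id})^{-1}\kappa(x'),\qquad\Delta(x)=\lambda+S_\lambda(x,x).$$
The kernels $S_0(x,x')=\langle Q\varphi_x,Q\varphi_{x'}\rangle$ and $S_\lambda-S_0$ are positive semidefinite and of finite rank. Hence so is $S_\lambda$. For $x=x_{n-1}$ and $x'=x_n$, the Schur complement formulas for the determinant and the inverse give
$$\begin{aligned}W_n\langle\ell_{n-1},\ell_n\rangle&=-W_{n-2}\frac{S_0(x,x')}{\Delta(x)\Delta(x')-S_\lambda(x,x')^2}\\&=-W_{n-2}\sum_{j=0}^\infty\frac{S_0(x,x')S_\lambda(x,x')^{2j}}{\Delta(x)^{j+1}\Delta(x')^{j+1}}.\end{aligned}\tag{3}$$

Multiply (3) by $h(x)h(x')$ and integrate against $\mu\otimes\mu$. Termwise integration is allowed, because the terms of the series have a common sign and the left side is at most $W_nT_n\le1/\lambda$ in modulus. By the Schur product theorem each term of the series is a positive semidefinite kernel. It is also bounded and of finite rank, so its integral against $h(x)h(x')$ is nonnegative. The term $j=0$ gives $\|\zeta\|^2$, where
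$$\zeta=\int\frac{h(x)\,Q\varphi_x}{\Delta(x)}\,d\mu(x).$$
Expanding $\|I_nh\|^2$ and using exchangeability, we obtain
$$E(W_n\|I_nh\|^2)\le M^2E(W_nT_n)-n(n-1)E(W_{n-2}\|\zeta\|^2).$$
Thus $Z=(n-1)W_{n-2}\zeta$ satisfies the required inequality, and $P_{n-2}Z=0$.

Finally, with $x=x_{n-1}$, the coefficient of $h(x)$ in $I_{n-1}h$ is $Q\varphi_x/S_0(x,x)$, while $W_{n-1}=W_{n-2}S_0(x,x)/\Delta(x)$. Exchangeability gives $E(W_{n-1}I_{n-1}h)=(n-1)E(W_{n-2}\zeta)=EZ$. ∎

**Lemma 2.2.** *Let $N(n)+1\ge n$ and $|h|\le M$. Let $\Omega_n$ be events determined by the design, such that $P(\Omega_n)\to1$ and $t_n=E(T_n\mathbf 1_{\Omega_n})$ is bounded. There are random variables $0\le U_n\le\mathbf 1_{\Omega_n}$ tending to $1$ in probability, and random $Z_n\in V_{N(n)}$ with $P_nZ_n=0$, such that $Y_n=U_nI_nh$ satisfies*
$$\|EY_n-EZ_n\|\to0,\qquad E\|Y_n\|^2+E\|Z_n\|^2\le M^2t_n+o(1).$$

*Proof.* Take $\lambda=P(\Omega_n^c)^{1/2}+1/n$. As $T_n=O_p(1)$, it follows from (2) that for $j=n-1,n$ we have $W_j\to1$ in probability and
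$$E(W_jT_j)\le t_n+P(\Omega_n^c)/\lambda=t_n+o(1).$$
With $Z$ from Lemma 2.1, put $U_n=W_n\mathbf 1_{\Omega_n}$ and $Z_n=Z-P_nZ$. The inequality follows at once. Moreover,
$$EY_n-EZ_n=E\big(U_nI_nh-W_{n-1}I_{n-1}h+P_nZ\big).$$
The three terms have bounded second moments, by Lemma 2.1 for $n$ and $n-1$ points. In particular $\|Z\|$ and $\|I_{n-1}h\|$ are $O_p(1)$. By uniform integrability, it suffices to show that
$$I_nh-I_{n-1}h=(h-I_{n-1}h)(x_n)\,\ell_n,\qquad P_nZ=Z(x_{n-1})\ell_{n-1}+Z(x_n)\ell_n\tag{4}$$
tend to zero in probability.

By exchangeability, $E(\|\ell_i\|^2\mathbf 1_{T_n\le C})\le C/n$. Hence $\|\ell_{n-1}\|$ and $\|\ell_n\|$ are $o_p(1)$. For any fixed $g\in L^2$ and $D,t>0$,
$$P(|g(x_i)|>t)\le P(\varrho(x_i)>D)+D\|g\|^2/t^2 .$$
Each function evaluated in (4) is independent of its argument and has norm $O_p(1)$. So the scalar factors in (4) are $O_p(1)$, which completes the proof. ∎

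**Lemma 2.3.** *Let $N(n)$ be arbitrary and $P(\Omega_n')\to1$. There are events $\Omega_n$ determined by the design such that $P(\Omega_n)\to1$ and*
$$E(L_n\mathbf 1_{\Omega_n'})\ge(1-o(1))\,E(L_n\mathbf 1_{\Omega_n}).$$

*Proof.* Fix the design and $\delta>0$. By truncation, write $\eta_i=\eta_i'+\eta_i''$ with both parts centred, $|\eta_i'|\le C_\delta$ and $E(\eta_i'')^2\le\delta^2$. Then $E_\eta\|\sum\eta_i'\ell_i\|^4\le3C_\delta^4T_n^2$. For an event $G$ with $P_\eta(G)\le p$ we therefore have
$$\big(E_\eta(L_n\mathbf 1_G)\big)^{1/2}\le p^{1/2}\|f-I_nf\|+\big((3p)^{1/4}C_\delta+\delta\big)T_n^{1/2}.$$
By (1), $E_\eta(L_n\mathbf 1_G)\le\epsilon(p)E_\eta L_n$, where $\epsilon$ depends only on the law of the errors and $\epsilon(p)\to0$ as $p\to0$. Let $p_n=(1-P(\Omega_n'))^{1/2}+1/n$ and take $\Omega_n=\{P_\eta(\Omega_n')\ge1-p_n\}$. Markov's inequality gives $P(\Omega_n)\to1$. ∎

Now let $N(n)+1\ge n$. By Lemma 2.3 and (1), to bound $R$ from below it is enough to bound the lower limit of
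$$r_n=E(\|f-I_nf\|^2\mathbf 1_{\Omega_n})+\sigma^2t_n$$
for design events with $P(\Omega_n)\to1$. We may pass to a subsequence realizing the lower limit and assume that $r_n$ is bounded on it, so that Lemma 2.2 applies. Since $I_nf$ lies in the range of $P_n$,
$$r_n\ge E\|f-P_nf\|^2+\sigma^2t_n-o(1).\tag{5}$$

Suppose that every continuous function with compact support in $(a,b)$ is a uniform limit of linear combinations of the $e_k$. Put $s(t)=(|t|-\sigma)_+\operatorname{sign}t$. Approximate $f$ in $L^2$ by such a continuous function $f_0$, and then approximate $s(f_0)$ and $f_0-s(f_0)$ uniformly. For any $\delta>0$ this gives finite linear combinations $g,h$ of the $e_k$ with
$$|h|\le\sigma,\qquad\|g-s(f)\|<\delta,\qquad\|f-g-h\|<\delta .$$
Apply Lemma 2.2 to $h$. For large $n$ we have $I_nh=P_nh$, so $E\|Y_n-P_nh\|^2\to0$. Since $P_nZ_n=0$,
$$2\langle g,EP_nh\rangle=2E\langle g-P_ng,Z_n\rangle+o(1)\le E\|g-P_ng\|^2+E\|Z_n\|^2+o(1).$$
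Adding $E\|P_ng\|^2+E\|P_nh\|^2$ to both sides gives
$$E\|P_n(g+h)\|^2\le\|g\|^2+\sigma^2t_n+o(1).$$
Also $\|P_nf\|^2\le\|P_n(g+h)\|^2+2\delta\|f\|$. Hence (5) yields $r_n\ge\|f\|^2-\|g\|^2-2\delta\|f\|-o(1)$. Letting $\delta\to0$ proves the first bound.

**Theorem 2.1.** *Suppose that the uniform closure of the span of the system contains all continuous functions with compact support in $(a,b)$. Then for every density $\varrho$, every $f\in L^2[a,b]$ and all $N(n)\ge n-1$,*
$$R\ge H(f).$$

In particular, if $|f|\le\sigma$, interpolation in such a system is asymptotically no better than the zero estimator.

Next let the system be arbitrary and $M=\|f\|_\infty<\infty$. Put $\xi=\sqrt{\sigma^2+M^2}$ and apply Lemma 2.2 to $h=f$. By convexity,
$$\|f-Y_n\|^2\le U_n\|f-I_nf\|^2+(1-U_n)\|f\|^2.$$
Using $Y_n\perp Z_n$ and then Jensen's inequality, we get
$$\begin{aligned}r_n&\ge E\|f-Y_n\|^2+\frac{\sigma^2}{M^2}\big(E\|Y_n\|^2+E\|Z_n\|^2\big)-o(1)\\&=\|f\|^2-2\langle f,EY_n\rangle+M^{-2}E\|\xi Y_n+\sigma Z_n\|^2-o(1)\\&\ge\|f\|^2-2\|f\|\,\|EY_n\|+\frac{(\xi+\sigma)^2}{M^2}\|EY_n\|^2-o(1)\\&\ge\|f\|^2\Big(1-\frac{M^2}{(\xi+\sigma)^2}\Big)-o(1)=H_*(f)-o(1).\end{aligned}$$

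Finally, let $f$ be arbitrary and $B=\|e_k\|_\infty<\infty$ for some $k$. Lemma 2.2 with $h=e_k$ gives $E\|P_ne_k\|^2\le B^2t_n+o(1)$. Since $\langle f,e_k\rangle=\langle f-P_nf,e_k\rangle+\langle f,P_ne_k\rangle$, the Cauchy–Schwarz inequality gives
$$\langle f,e_k\rangle^2\le\Big(1+\frac{B^2\|f\|^2}{\sigma^2}\Big)\Big(\|f-P_nf\|^2+\frac{\sigma^2}{B^2}\|P_ne_k\|^2\Big).$$
Taking expectations and using (5) completes the proof of the following theorem.

**Theorem 2.2.** *For every nondegenerate system, every density $\varrho$ and all $N(n)\ge n-1$:*

(a) *$R\ge H_*(f)$;*

(b) *$R\ge\sigma^2\langle f,e_k\rangle^2/(\sigma^2+\|e_k\|_\infty^2\|f\|^2)$ for each bounded $e_k$.*

## 3. Orthonormal systems showing that the bounds are exact

We first show that interpolation in one fixed orthonormal system can imitate weighted ridge regression along the whole sequence of sample sizes.

A *weight scheme* consists of compact sets $[a,b]\supsetneq A_1\supset A_2\supset\cdots$ and continuous functions $d_n:A_n\to[0,\infty)$, positive a.e., with $d_{n+1}\ge d_n$ on $A_{n+1}$. Put $w_n=1/d_n$ on $A_n$ and $w_n=0$ elsewhere, and let $d\nu_n=nw_n\,d\mu$. We require
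$$\max_{i\le n}w_n(x_i)=o_p(1),\qquad C_0=\sup_n\nu_n([a,b])<\infty,$$
and one of the following two conditions:

(I) $\nu_n$ does not depend on $n$;

(II) $\bigcap_nA_n=\{x_*\}$, and $d_n(x_*)=0$ for all $n$.

Let $\mathcal P_0$ be the space of real polynomials orthogonal to $f$. In case (II) its elements are also required to vanish at $x_*$.

**Lemma 3.1.** *Given a weight scheme and $p_1,p_2,\dots\in L^2$, there are increasing integers $k_n\ge n^3$, complex polynomials $q_k$, and positive functions $\widetilde w_n$ equal to $w_n$ on $A_n$, with the following properties.*

(a) *The real and imaginary parts of the $q_k$ form an orthonormal sequence in $\mathcal P_0$, and $q_k\perp p_1,\dots,p_k$.*

(b) *$\sum_{i:\,x_i\notin A_n}\widetilde w_n(x_i)(u(x_i)^2+\eta_i^2)=o_p(1)$ for each $u\in L^2$.*

(c) *The matrices*
$$\Gamma_{m,n}=\Big(\sqrt{\widetilde w_n(x_i)\widetilde w_n(x_j)}\;\operatorname{Re}\sum_{m<k\le k_n}q_k(x_i)\overline{q_k(x_j)}\Big)_{i,j\le n}$$
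*satisfy $\lim_m\limsup_nP(\|\Gamma_{m,n}-\mathrm{Id}\|_{\rm op}>\delta)=0$ for all $\delta>0$.*

*Proof. Step 1: amplitudes.* We define continuous functions $\alpha_k\ge0$ on $[a,b]$, with $\|\alpha_k\|^2=2$, in blocks. Block $n$ consists of $l_n$ copies of a function $\beta_n$ followed by $l_n'$ copies of a function $\gamma_n$. Its last index is $k_n$. Set $d_0=0$ and $k_0=0$.

On $A_n$ put $\beta_n^2=(d_n-d_{n-1})/l_n$. Take $l_n$ so large that
$$l_n\Big(C_0\sup_{A_n}\beta_n^2\Big)^2\le2^{-n},\qquad(b-a)\sup_{A_n}\beta_n^2<2.\tag{6}$$
Extend $\beta_n$ continuously without increasing its supremum, and add a bump outside $A_n$ to make $\|\beta_n\|^2=2$. Let $\gamma_n$ be the normalized distance to $A_n$, with the convention that the distance to the empty set is $1$. Put
$$\widetilde w_n=1\Big/\sum_{k\le k_n}\alpha_k^2 .$$
On $A_n$ the sum telescopes to $d_n$, so $\widetilde w_n=w_n$ there.

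Choose $\delta_n>0$ such that $D_n=\{x:\operatorname{dist}(x,A_n)\ge\delta_n,\ \varrho(x)\le1/\delta_n\}$ satisfies $\mu(A_n\cup D_n)\ge1-n^{-2}$. Then choose $l_n'\ge n^3$ so large that on $D_n$
$$\widetilde w_n\le\frac1n,\qquad n\widetilde w_n\varrho\le\frac1{n(k_{n-1}+l_n)}.\tag{7}$$
With probability at least $1-1/n$, all the $x_i$ lie in $A_n\cup D_n$. So (7) and Markov's inequality give (b), as well as
$$\max_i\widetilde w_n(x_i)=o_p(1),\qquad\sum_i\widetilde w_n(x_i)=O_p(1).\tag{8}$$

Put $d\nu_n'=n\widetilde w_n\mathbf 1_{D_n}d\mu$ and $\widetilde\nu_n=\nu_n+\nu_n'$. By (6), block $j\le n$ contributes at most $2^{-j}$ to $\sum_{k\le k_n}(\int\alpha_k^2d\nu_n)^2$. In the corresponding sum for $\nu_n'$, the first $k_{n-1}+l_n$ terms contribute at most $4/n^2$, by (7). For the last $l_n'$ terms we have $\alpha_k^2\widetilde w_n\le1/l_n'$, so they contribute at most $n^2/l_n'\le1/n$. Therefore
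$$\lim_m\limsup_n\sum_{m<k\le k_n}\Big(\int\alpha_k^2\,d\widetilde\nu_n\Big)^2=0.\tag{9}$$

For fixed $k$, the densities of the measures $\alpha_k\widetilde\nu_n$ converge in $L^1$ as $n\to\infty$. In case (I) the limit is the density of $\alpha_k\nu_1$. In case (II) it is zero, because $\alpha_k(x_*)=0$ and the $A_n$ shrink to $x_*$.

*Step 2: frequencies.* We choose $z_k(x)=\alpha_k(x)e^{\mathrm i\theta_kx}$ and $q_k$ by induction on $k$. The Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$. So for all large $\theta_k$,
$$\sup_n\Big|\int z_j\overline{z_k}\,d\widetilde\nu_n\Big|\le2^{-k}\qquad(j<k).\tag{10}$$

As $\theta_k\to\infty$, the functions $\operatorname{Re}z_k$ and $\operatorname{Im}z_k$ stay uniformly bounded and tend weakly to zero in $L^2$. Their Gram matrix tends to the identity, and in case (II) they vanish at $x_*$. Approximate them uniformly, within $o(1)$, by polynomials. These polynomials satisfy up to $o(1)$ the finitely many linear conditions of belonging to $\mathcal P_0$ and being orthogonal to $p_1,\dots,p_k$ and to the earlier $q_j$.

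The linear map defined by these conditions has a linear right inverse on its finite-dimensional range. So the conditions can be met exactly by adding polynomials that tend uniformly to zero. Orthonormalizing the resulting pair changes it uniformly by $o(1)$. For large $\theta_k$ we thus obtain $q_k$ satisfying (a) and $\|q_k-z_k\|_\infty\le2^{-k}$.

*Step 3: proof of* (c). Let $\Gamma'$ be the matrix $\Gamma_{m,n}$ with $z_k$ in place of $q_k$. Its diagonal entries are $1-\widetilde w_n(x_i)\sum_{k\le m}\alpha_k(x_i)^2$. By (8), for fixed $m$ they tend to $1$ in probability, uniformly in $i$. On the event that all the $x_i$ lie in $A_n\cup D_n$, the sum of squares of its off-diagonal entries has expectation at most
$$\iint\Big|\sum_{m<k\le k_n}z_k(x)\overline{z_k(x')}\Big|^2d\widetilde\nu_n(x)\,d\widetilde\nu_n(x')=\sum_{m<j,k\le k_n}\Big|\int z_j\overline{z_k}\,d\widetilde\nu_n\Big|^2 .$$
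By (10), this exceeds the sum in (9) by at most $2\sum_{k>m}k4^{-k}$. So (c) holds for $\Gamma'$.

Finally, $\Gamma_{m,n}=\Phi\Phi^T$ and $\Gamma'=\Phi'\Phi'^T$, where the rows of $\Phi$ and $\Phi'$ list the weighted real and imaginary parts of $q_k(x_i)$ and $z_k(x_i)$. We have $\|\Phi-\Phi'\|_{\rm op}^2\le4^{-m}\sum_i\widetilde w_n(x_i)$, and (c) follows from (8). ∎

Let $\mathcal D\supset\mathcal P_0$ be a dense subspace of $L^2$ of countable dimension, whose nonzero elements are nonzero a.e. Put
$$J_n(g)=\|g\|^2+\sum_{i=1}^nw_n(x_i)(y_i-g(x_i))^2 .$$
For a finite-dimensional $F\subset\mathcal D$, let $g_n$ minimize $J_n$ on $F$, and set
$$L_n(F)=\|f\|^2-2\langle f,g_n\rangle+J_n(g_n)=\|f-g_n\|^2+\sum_iw_n(x_i)(y_i-g_n(x_i))^2 .$$

**Lemma 3.2.** *Let $r\ge0$. Suppose that for each $\varepsilon>0$ there is a finite-dimensional $F_\varepsilon\subset\mathcal D$ such that $P(|L_n(F)-r|>\varepsilon)\to0$ for every finite-dimensional $F$ with $F_\varepsilon\subset F\subset\mathcal D$. Then there are an orthonormal system with span $\mathcal D$ and integers $N(n)\ge n^3$ for which $L_n\to r$ in probability.*

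*Proof.* Apply Lemma 3.1 to a sequence $p_j$ spanning $\mathcal D$. Let $F_m$ be spanned by $p_k,\operatorname{Re}q_k,\operatorname{Im}q_k$ for $k\le m$. Let $G_{m,n}$ be spanned by $\operatorname{Re}q_k,\operatorname{Im}q_k$ for $m<k\le k_n$. Then $G_{m,n}$ is orthogonal to $F_m$ and to $f$.

When $\Gamma_{m,n}$ is invertible, the least squared norm of an interpolant in $F_m\oplus G_{m,n}$ with first component $g$ is
$$J^*(g)=\|g\|^2+v^T\Gamma_{m,n}^{-1}v,\qquad v_i=\widetilde w_n(x_i)^{1/2}(y_i-g(x_i)).$$
If $g^*$ minimizes $J^*$ on $F_m$, the squared error of the estimator in this space is therefore
$$L_{m,n}=\|f\|^2-2\langle f,g^*\rangle+J^*(g^*).$$

Fix $0<\delta<1/2$. By (b), (c) and the hypothesis, the probability of the event
$$|L_n(F_m)-r|\le\delta,\qquad|J^*(g)-J_n(g)|\le\delta(1+J_n(g))\quad\text{for all }g\in F_m$$
tends to $1$ as first $n$ and then $m$ tends to infinity. On this event $J_n(g_n)$ is bounded in terms of $r$ and $\|f\|$. Hence $J^*(g^*)$ and $J_n(g^*)$ both differ from $J_n(g_n)$ by $O(\delta)$. Since $J_n(g^*)-J_n(g_n)\ge\|g^*-g_n\|^2$, we get $L_{m,n}=r+O(\sqrt\delta)$. Thus
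$$\lim_m\limsup_nE\min(1,|L_{m,n}-r|)=0 .$$

Choose nondecreasing $m(n)\le n$ tending to infinity so slowly that $L_{m(n),n}\to r$ in probability. The spaces $F_{m(n)}\oplus G_{m(n),n}$ are nested, have dimension at least $2n^3$, and have union $\mathcal D$. Take an orthonormal system adapted to this chain, and let $N(n)+1$ be the dimension of its $n$th member. ∎

The hypothesis of Lemma 3.2 holds if, for each $g\in\mathcal D$, $J_n(g)\to J(g)$ in probability, where $J$ is a nonrandom quadratic functional continuous on $L^2$. Indeed, on a finite-dimensional space the coefficients of $J_n$ converge and its quadratic part dominates $\|g\|^2$, so the minimizers and minima converge. As $F$ exhausts $\mathcal D$, the minimizer of $J$ on $F$ tends to its minimizer $g_0$ on $L^2$. In this case
$$r=\|f\|^2-2\langle f,g_0\rangle+J(g_0).\tag{11}$$

For the rest of the section assume that $\varrho>0$ a.e. Given $\varepsilon>0$, Lusin's theorem provides a compact set $A\subset\{|f|>\sigma,\ \varrho>0\}$, $A\ne[a,b]$, on which $f$ and $\varrho$ are continuous, with $\int_{\{|f|>\sigma\}\setminus A}f^2<\varepsilon$. Put
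$$w=(|f|/\sigma-1)\mathbf 1_A,\qquad A_n=A,\qquad d_n=n\varrho/w .$$
This is a scheme of type (I), with $d\nu_n=w\,dx$. Let $\mathcal D$ consist of all polynomials. The law of large numbers gives
$$J(g)=\|g\|^2+\int((f-g)^2+\sigma^2)w.$$
So $g_0=fw/(1+w)$, and by (11),
$$r=\int\Big(\frac{f^2}{1+w}+\sigma^2w\Big)=\int_A(2\sigma|f|-\sigma^2)+\int_{A^c}f^2<H(f)+\varepsilon .$$
This shows that the constant in Theorem 2.1 is exact.

**Theorem 3.1.** *Let $\varrho>0$ a.e., $f\in L^2[a,b]$ and $\varepsilon>0$. There are an orthonormal system whose span is the space of all polynomials, and integers $N(n)$ with $N(n)/n\to\infty$, such that $L_n$ converges in probability to a constant smaller than $H(f)+\varepsilon$.*

To go below $H(f)$ we concentrate the weights where $|f|$ is largest. Let $M=\|f\|_\infty\in(0,\infty]$. Changing the signs of $f$ and the errors if necessary, assume that $M=\operatorname{ess\,sup}f$. By compactness there is a point $x_*$ such that $f$ has essential supremum $M$ on each of its neighbourhoods. Choose positive $M_j<M$ increasing to $M$, and compact sets
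$$C_j\subset\{x:0<|x-x_*|<1/j,\ M_j\le f(x)\le M\},\qquad0<\mu(C_j)<2^{-j-1}.$$
The set $A=\{x_*\}\cup\bigcup_jC_j$ is a compact proper subset of $[a,b]$, and $f(x)\to M$ as $x\to x_*$ in $A\setminus\{x_*\}$. The function
$$\tau(x)=\mu\{t\in A:|t-x_*|\le|x-x_*|\}$$
is continuous and vanishes only at $x_*$. It carries the restriction of $\mu$ to $A$ onto Lebesgue measure on $[0,\mu(A)]$. For a nonincreasing sequence $v_n>0$ with $nv_n\to\infty$, put
$$s_n=\sqrt{2v_n/n},\qquad A_n=\{x\in A:\tau(x)\le s_n\},\qquad d_n=\min(1/\tau,\ n^3\sqrt\tau).\tag{12}$$

Then $\nu_n([a,b])\le v_n+2n^{-2}$. With probability at least $1-1/n$, no sample point in $A$ has $\tau(x_i)<n^{-2}$, and in that case $w_n(x_i)=\tau(x_i)\mathbf 1_{A_n}(x_i)\le s_n$ for all $i$. So (12) is a scheme of type (II). For large $n$, the sum $\sum_i\tau(x_i)\mathbf 1_{A_n}(x_i)$ has mean $v_n$ and variance at most $s_nv_n=o(v_n^2)$. Hence
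$$\sum_iw_n(x_i)=v_n(1+o_p(1)).\tag{13}$$

Now let $M<\infty$ and $\xi=\sqrt{\sigma^2+M^2}$. Take
$$v_n=v=\frac{\|f\|^2M^2}{\sigma\xi(\xi+\sigma)^2},\qquad c=\frac{\xi(\xi+\sigma)}{\|f\|^2M},$$
and let $\mathcal D$ consist of the polynomials $g$ with $g(x_*)=c\langle g,f\rangle$. This space contains $\mathcal P_0$. It is dense, being the kernel of a functional on the polynomials that is unbounded in the $L^2$-norm.

The weights $w_n(x_i)$ are independent of the errors and uniformly small. So Chebyshev's inequality and (13) give $\sum w_n(x_i)\eta_i\to0$ in probability. The same argument, after truncating $\eta_i^2$, gives $\sum w_n(x_i)\eta_i^2\to v\sigma^2$. For $g\in\mathcal D$, the difference $f-g$ tends to $M-g(x_*)$ uniformly on $A_n\setminus\{x_*\}$. Therefore
$$J(g)=\|g\|^2+v\big((M-c\langle g,f\rangle)^2+\sigma^2\big).$$
Since $vc^2\|f\|^2=\xi/\sigma$, the minimizer is $g_0=tf$, where
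$$t=\frac{vcM}{1+\xi/\sigma}=\frac{M^2}{(\xi+\sigma)^2},\qquad J(g_0)=\frac{vM^2}{1+\xi/\sigma}+v\sigma^2=v\sigma\xi=t\|f\|^2 .$$
By (11), $r=(1-t)\|f\|^2=H_*(f)$. So the bound in Theorem 2.2(a) is attained.

**Theorem 3.2.** *Let $\varrho>0$ a.e. and let $f$ be bounded. There are a complete orthonormal system of polynomials, and integers $N(n)$ with $N(n)/n\to\infty$, such that $L_n\to H_*(f)$ in probability.*

## 4. Necessary condition for $L^2$-norm consistency

We can now determine how far the condition $N/n\to0$ of [12] extends.

**Theorem 4.1.** *Let the nondegenerate system, the density and the integers $N(n)$ be arbitrary. Suppose that $f\ne0$ is bounded, or that $\langle f,e_k\rangle\ne0$ for some bounded $e_k$. If $\|f-\widehat f_{N(n)}\|\to0$ in probability, then $N(n)/n\to0$.*

*Proof.* Consistency gives $R=0$ along every subsequence. By Theorem 2.2, $N+1<n$ for all large $n$, and then $T_n=\operatorname{Tr}(X^TX)^{-1}$. Suppose that $N+1\ge\gamma n$ along a subsequence, for some $\gamma>0$.

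Choose $D$ with $P(\varrho(x_1)>D)<\gamma/2$. With probability tending to $1$, at most $(N+1)/2$ points satisfy $\varrho(x_i)>D$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{i:\,\varrho(x_i)\le D}\ \sum_{k\le N}e_k(x_i)^2\le2Dn(N+1).$$

Suppose that both events occur. The functions in $V_N$ vanishing at all points with $\varrho(x_i)>D$ form a subspace of dimension $q\ge(N+1)/2$. On it the quadratic form $\sum_ig(x_i)^2$ has trace at most $2Dn(N+1)$. This also bounds the sum of the $q$ smallest eigenvalues of $X^TX$. As in [12], comparing arithmetic and harmonic means gives
$$T_n\ge\frac{q^2}{2Dn(N+1)}\ge\frac\gamma{8D}.$$
By (1) and Lemma 2.3, $R\ge\sigma^2\gamma/(16D)$ along the subsequence, a contradiction. ∎

**Theorem 4.2.** *Let $\varrho>0$ a.e. and let $f\in L^2[a,b]$ be unbounded. There are a nondegenerate complete orthonormal system and integers $N(n)$ such that*
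$$N(n)/n\to\infty,\qquad\|f-\widehat f_{N(n)}\|\to0\quad\text{in probability}.$$
*Infinitely many Fourier coefficients of $f$ in this system are nonzero. If $f$ is analytic in $(a,b)$, for example $f(x)=\log(x-a)$, then the system is analytic in $(a,b)$ as well.*

*Proof.* Use the scheme (12) with $M=\infty$, $M_1=1$ and
$$v_n=\max(1/m_n,\ n^{-1/2}),\qquad m_n=\inf\{f(x):x\in A\setminus\{x_*\},\ \tau(x)\le\sqrt{2/n}\}.$$
Here $1\le m_n\uparrow\infty$ and $v_n\le1$, so $f\ge m_n$ on $A_n\setminus\{x_*\}$. By (13), in probability,
$$\sum_iw_n(x_i)(1+\eta_i^2)\to0,\qquad\sum_iw_n(x_i)f(x_i)^2\to\infty.\tag{14}$$

Choose $s>0$ such that $f+e^{sx}$ does not agree with a polynomial on any set of positive measure. All but countably many $s$ have this property. Otherwise two of the corresponding sets would overlap in positive measure, and some $e^{sx}-e^{s'x}$ with $s\ne s'$ would be a polynomial. Choose a polynomial $p$ with $e^{sx}+p\perp f$, and put
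$$\mathcal D=\mathbb R\,(f+e^{sx}+p)+\{\text{polynomials orthogonal to }f\}.$$
The polynomials orthogonal to $f$ are dense in $f^\perp$, so $\mathcal D$ is dense. It contains $\mathcal P_0$, and its nonzero elements are nonzero a.e. It does not contain $f$, since $e^{sx}$ is not a polynomial. Its elements are analytic if $f$ is. It remains to verify the hypothesis of Lemma 3.2 with $r=0$.

Every $g\in\mathcal D$ has the form $g=t(g)f+u(g)$, where $t(g)=\langle g,f\rangle/\|f\|^2$ and $u(g)$ is a bounded function depending linearly on $g$. Given $\varepsilon>0$, choose $\bar g\in\mathcal D$ with $t(\bar g)=1$ and $\|\bar g\|^2<\|f\|^2+\varepsilon/2$. Let $F\ni\bar g$ be finite-dimensional. By (14),
$$J_n(g_n)\le J_n(\bar g)=\|\bar g\|^2+o_p(1).$$
Hence $\|g_n\|=O_p(1)$, and so $\|u(g_n)\|_\infty=O_p(1)$. It follows that
$$(1-t(g_n))^2\sum_iw_n(x_i)f(x_i)^2\le2J_n(g_n)+2\sum_iw_n(x_i)\big(\eta_i-u(g_n)(x_i)\big)^2=O_p(1).$$
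By (14), $t(g_n)\to1$ in probability. Therefore
$$0\le L_n(F)=(1-2t(g_n))\|f\|^2+J_n(g_n)\le\varepsilon/2+o_p(1).\qquad∎$$

## 5. Conclusions

For $\varrho>0$ a.e. and every nonzero $f\in L^2[a,b]$, the least value of $R$ over all nondegenerate complete orthonormal systems and all $N(n)\ge n-1$ is exactly $H_*(f)$. Over systems with the uniform approximation property of Theorem 2.1, the infimum is exactly $H(f)$. In particular, minimum-norm interpolation is consistent for $f$ in some such orthonormal system, without the approximation requirement, if and only if $f$ is unbounded. Theorem 4.2 does not contradict [12], whose necessary condition concerns the mean error and $N+1\le n$.

The proofs in Section 2 and the proof of Theorem 4.1 apply without change on a cube in $\mathbb R^d$. They also give a finite-sample bound. Letting $\lambda\downarrow0$ in Lemma 2.1 yields $E\|I_nf\|^2\le\|f\|_\infty^2ET_n$ for bounded $f$. Together with (1), the inequality $\|f\|\le\|f-I_nf\|+\|I_nf\|$ and the Cauchy–Schwarz inequality, this gives
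$$E\|f-\widehat f_N\|^2\ge\frac{\sigma^2\|f\|^2}{\sigma^2+\|f\|_\infty^2}\qquad(N+1\ge n\ge2).$$

The systems constructed above depend on $f$, $\varrho$ and $\sigma$, and we have not tried to limit the growth of $N(n)$. They show that the lower bounds cannot be raised, and are not proposed as practical estimators.
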